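\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}{Construction}

\newcommand{\zo}{\{0,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\dk}{\mathsf{dk}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Word}{\mathsf{Word}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\pred}{\mathsf{pred}}
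\newcommand{\Model}{\mathbf{Model}}
\newcommand{\Cl}{\mathbf{Classifier}}
\newcommand{\RR}{\mathbf{RandRecover}}
\newcommand{\PRC}{\mathbf{PRC}}
\newcommand{\PRG}{\mathbf{PRG}}
\newcommand{\CPRF}{\mathbf{CPRF}}
\newcommand{\Gen}{\mathbf{Gen}}
\newcommand{\Enc}{\mathbf{Enc}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\Eval}{\mathbf{Eval}}
\newcommand{\CEval}{\mathbf{CEval}}
\newcommand{\Constrain}{\mathbf{Constrain}}
\newcommand{\Setup}{\mathbf{Setup}}
\newcommand{\Issue}{\mathbf{Issue}}
\newcommand{\Generate}{\mathbf{Generate}}
\newcommand{\Detect}{\mathbf{Detect}}
\newcommand{\MD}{\mathbf{MasterDetect}}

\title{\textbf{A Single Hybrid Argument for\\ Attribute-based Undetectable Watermarking}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribute-based watermarking lets the provider of a generative model hand out detection keys that work only on outputs permitted by a policy. Huang, Lee, Raffel, and Tang construct such a scheme and show that it is consistent, adaptively robust, undetectable, and sound. They treat the last three properties by three separate sequences of games.

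We derive all three from one short hybrid argument. It shows that, outside the policy, codewords can be replaced by uniform strings and the decoder by a table lookup. The construction, the security games, and the corruption rate are unchanged. We use the hypotheses in the form in which the original proof uses them. For two hypotheses this form is stronger than the printed definition, and we show that the difference is unavoidable: with either one taken only as printed, the robustness claim is false.
\end{abstract}

\section{Introduction}

A watermark allows the provider of a generative model to recognize the model's outputs later. Christ, Gunn, and Zamir~\cite{CGZ} showed that this can be done \emph{undetectably}, so that no efficient party without the key notices any change in the model. Christ and Gunn~\cite{CG} obtained robustness to a constant rate of errors by running the model on codewords of a pseudorandom code (PRC) in place of random coins. Cohen, Hoover, and Schoenbach~\cite{CHS} studied removal by users who choose their prompts adaptively, and Alrabiah, Ananth, Christ, Dodis, and Gunn~\cite{AACDG} proved that there are PRCs that withstand adaptive errors.

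In these schemes, whoever can detect one output can detect all of them. Huang, Lee, Raffel, and Tang~\cite{HLRT} address this by labeling each output with an attribute and giving each attribute its own PRC key, derived with a constrained pseudorandom function (CPRF) and a pseudorandom generator (PRG). A key constrained to a policy then opens only the attributes that the policy allows. Their main theorem~\cite[Theorem~12]{HLRT} states that the scheme is consistent, adaptively robust, undetectable, and sound.

Their proof, the only one we know of, starts afresh for each property. Robustness guesses the attribute under attack, replaces its key, and builds a reduction to the PRC. Undetectability passes through three intermediate environments, each of which changes many keys at once and so needs a hybrid argument of its own. Soundness replaces a key a third time.

Our starting point is that these games ask very little of the decoder. It is called at most once, at the end. Moreover, the call matters in only two cases: the key has never been used, or the word is close to a codeword made with that key. In both cases the answer can be predicted without the key. Once we substitute the prediction, the key is used only for encoding, and its codewords can be made uniform. Doing this for one attribute at a time is the entire cryptographic argument. The paper contributes the following.

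\begin{itemize}[leftmargin=*]
\item \textbf{One lemma for three properties.} Lemma~\ref{lem:ideal} is the only place where the security of the CPRF, the PRG, or the PRC is used, and it invokes each of their security properties once. It does not mention the model. After it, soundness is immediate, undetectability is a coupling of two samples, and robustness is a union bound.

\item \textbf{The hypotheses that the theorem needs.} The proof in~\cite{HLRT} evaluates the CPRF after the constrained key has been issued, and it applies the classifier's guarantees to watermarked outputs. Neither step is covered by the definitions as printed there. We state both hypotheses, keeping only the part of the second that cannot be derived (Definition~\ref{def:stable}). Appendix~\ref{app:needed} gives a counterexample to robustness when either is dropped, and shows that the second holds in every robust instantiation.
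\end{itemize}

The picture of uniform codewords and a lookup decoder is not ours: it is the \emph{ideal PRC} of~\cite{AACDG}. That notion allows arbitrary decoding queries and is achieved by modifying the code. Lee and Chang~\cite{LC} use a similar ideal world for single-key image watermarks, with a detector that rejects everything far from an issued sample. We need neither a modified code nor such a detector, because we never ask for an answer outside the two cases above. The hybrid technique itself is standard.

\section{Preliminary}
\label{sec:prelim}

The security parameter is $\kappa$, and the output length $n$ is polynomially related to it. We write $\dist$ for relative Hamming distance, also from a word to a list of words. Two words are \emph{$\delta$-close} if their distance is less than $\delta$, where $\delta>0$ is a fixed constant. \emph{Efficient} means probabilistic polynomial time with polynomial advice. This is how we read the quantification over all policies and prompts in~\cite{HLRT}, since reductions must be given these.

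\subsection{Generative AI Models}

A model is an efficient sampler $\Model(\pi)$ that maps a prompt $\pi$ to a word in $\Sigma^n$. For $c\in\zo^n$, we write $\Model(\pi;c)$ for a run whose first $n$ coins are $c$ and whose other coins are fresh. As in~\cite{HLRT}, only prompts with enough output entropy are admitted. The model comes with efficient deterministic maps $\Cl:\Sigma^n\to\cX$ and $\RR:\Sigma^n\to\zo^n$. We call $\Cl(\out)$ the \emph{label} of $\out$.

\begin{definition}[Model assumptions {\cite[Definitions 2 and 3]{HLRT}}]
\label{def:model}
Let $\cE$ be any efficient channel. Draw $c\gets\zo^n$, $\out\gets\Model(\pi;c)$, and $\out^*\gets\cE(\out)$. Each of the following holds except with probability $\negl(\kappa)$, uniformly in $\pi$.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item \emph{Classifier consistency.} An independent sample of $\Model(\pi)$ has the same label as $\out$.
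\item \emph{Classifier robustness.} If $\out^*$ is $\delta$-close to $\out$, then it has the same label as $\out$.
\item \emph{Randomness recovery.} If $\out^*$ is $\delta$-close to $\out$, then $\RR(\out^*)$ is $2\delta$-close to $c$.
\end{enumerate}
\end{definition}

\subsection{Pseudorandom Error-Correcting Codes}

A PRC has a key generator $\Gen$, a randomized encoder $\Enc(s)$ with values in $\zo^n$, and a deterministic decoder $\Dec(s,w)\in\zo$. We assume that it is pseudorandom, sound, and adaptively robust at radius $2\delta$, the radius produced by (M3). These notions are defined in Appendix~\ref{app:defs}.

\subsection{Pseudorandom Generators (PRGs)}

The map $\PRG$ stretches an $\ell$-bit seed to a coin string for $\PRC.\Gen$. On a uniform seed, no efficient algorithm distinguishes its output from uniform with non-negligible advantage.

\subsection{Constrained Pseudorandom Functions (CPRFs)}

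A CPRF~\cite{BW} has a master key $\msk\gets\Gen(1^\kappa)$ and values $\Eval(\msk,x)\in\zo^\ell$ for $x\in\cX$. For a policy $f:\cX\to\zo$ in the supported family, a key $\dk_f\gets\Constrain(\msk,f)$ yields the values at points with $f(x)=1$ through $\CEval(\dk_f,x)$, and hides the others. We assume the usual adaptive security, for one constrained key (Appendix~\ref{app:defs}).

\section{Attribute-based Watermarking: Definition and Construction}

The definitions and the construction in this section are those of~\cite{HLRT}, apart from Definition~\ref{def:stable}. A scheme consists of algorithms $\Setup$, $\Issue$, $\Generate$, $\Detect$, and $\MD$. Each property below is required for every policy $f$ and every efficient adversary $\cA$. Each experiment begins by sampling $\msk\gets\Setup(1^\kappa)$ and $\dk_f\gets\Issue(\msk,f)$, and $\cA$ receives $\dk_f$. An attribute $x$ is \emph{authorized} if $f(x)=1$.

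\begin{definition}[Consistency]
For every fixed $\out$ with an authorized label, $\Detect(\dk_f,\out)$ equals $\MD(\msk,\out)$ except with negligible probability.
\end{definition}

\begin{definition}[Adaptive Robustness with Detection]
The adversary queries $\Generate(\msk,\cdot)$ on prompts of its choice and outputs $\out^*$. It \emph{wins} if $\out^*$ has an unauthorized label, $\out^*$ is $\delta$-close to one of the replies, and $\MD(\msk,\out^*)=0$. It must win with only negligible probability.
\end{definition}

\begin{definition}[Undetectability]
The oracle $\Env$ answers a prompt $\pi$ with $\Generate(\msk,\pi)$. The oracle $\Env'$ draws $a\gets\Model(\pi)$ and answers with $a$ if the label of $a$ is unauthorized, and with $\Generate(\msk,\pi)$ otherwise. The adversary must have negligible advantage in distinguishing them.
\end{definition}

\begin{definition}[Soundness]
The adversary makes no queries and outputs $\out^*$. The probability that $\out^*$ has an unauthorized label and $\MD(\msk,\out^*)=1$ must be negligible.
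\end{definition}

\subsection{Construction}

Write $\key(y)=\PRC.\Gen(1^\kappa;\PRG(y))$, and let $s_x=\key(\CPRF.\Eval(\msk,x))$ be the PRC key of attribute $x$.

\begin{construction}[\cite{HLRT}]
\label{con}
$\Setup$ is $\CPRF.\Gen$, and $\Issue$ is $\CPRF.\Constrain$.
\begin{itemize}[leftmargin=*]
\item $\Generate(\msk,\pi)$ draws a \emph{draft} from $\Model(\pi)$, computes its label $x$, and replies with $\Model(\pi;\PRC.\Enc(s_x))$. We say that this reply is \emph{generated under} $x$.
\item $\MD(\msk,\out)$ returns $\PRC.\Dec(s_x,\RR(\out))$, where $x=\Cl(\out)$.
\item $\Detect(\dk_f,\out)$ does the same with $\key(\CPRF.\CEval(\dk_f,x))$ in place of $s_x$.
\end{itemize}
\end{construction}

One point about the classifier remains. The robustness proof in~\cite[Appendix~B]{HLRT} uses that a word close to any reply is labeled with the attribute under which that reply was generated. For unauthorized attributes we will derive this from Definition~\ref{def:model}. For authorized attributes it cannot be derived, because the adversary knows the PRC key and so the model's coins do not look random to it. We keep only the following consequence of that step.

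\begin{definition}[Stability]
\label{def:stable}
In the robustness game, the adversary \emph{escapes} if $\out^*$ has an unauthorized label and is $\delta$-close to a reply generated under an authorized attribute. The classifier is \emph{stable} if, for every policy, every efficient adversary escapes with negligible probability.
\end{definition}

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:prelim}, Construction~\ref{con} is consistent, undetectable, and sound. In the robustness game, every efficient adversary satisfies
\[
\Pr[\cA\text{ wins}]\le\Pr[\cA\text{ escapes}]+\negl(\kappa).
\]
Hence, for a stable classifier, the construction is also adaptively robust with detection against a $\delta$ fraction of corruptions.
\end{theorem}

Appendix~\ref{app:proofs} contains the proof. Proposition~\ref{prop:necessary} shows that adaptive robustness in turn implies stability, so no weaker condition can replace it.

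\begin{thebibliography}{9}
\bibitem{CGZ} M.~Christ, S.~Gunn, and O.~Zamir. Undetectable watermarks for language models. In \emph{COLT}, 2024.
\bibitem{CG} M.~Christ and S.~Gunn. Pseudorandom error-correcting codes. In \emph{CRYPTO}, 2024. arXiv:2402.09370.
\bibitem{CHS} A.~Cohen, A.~Hoover, and G.~Schoenbach. Watermarking language models for many adaptive users. In \emph{IEEE S\&P}, 2025. arXiv:2405.11109.
\bibitem{AACDG} O.~Alrabiah, P.~Ananth, M.~Christ, Y.~Dodis, and S.~Gunn. Ideal pseudorandom codes. In \emph{STOC}, 2025. arXiv:2411.05947.
\bibitem{HLRT} M.~M.-Y. Huang, C.-W. Lee, M.~Raffel, and E.-C. Tang. Attribute-based undetectable watermarking for generative AI models. arXiv:2608.03174, 2026.
\bibitem{LC} D.~Z. Lee and E.-C. Chang. Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access. arXiv:2612.01318, 2026.
\bibitem{BW} D.~Boneh and B.~Waters. Constrained pseudorandom functions and their applications. In \emph{ASIACRYPT}, 2013.
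\end{thebibliography}

\appendix

\section{Definitions}
\label{app:defs}

\subsection{Pseudorandom Error-Correcting Codes}

\begin{definition}[PRC security \cite{CG,AACDG}]
For $s\gets\Gen(1^\kappa)$ we require the following.
\begin{itemize}[leftmargin=*]
\item \emph{Pseudorandomness.} Efficient algorithms have negligible advantage in distinguishing the oracle $\Enc(s)$ from an oracle that returns fresh uniform words.
\item \emph{Soundness.} For every fixed $w$, the probability that $\Dec(s,w)=1$ is negligible.
\item \emph{Adaptive robustness at radius $2\delta$.} An efficient algorithm with oracle $\Enc(s)$ has negligible probability of finding a word $w$ that is $2\delta$-close to one of the oracle's answers and has $\Dec(s,w)=0$.
\end{itemize}
\end{definition}

\subsection{Constrained Pseudorandom Functions (CPRFs)}

\begin{definition}[CPRF security \cite{BW}]
\label{def:cprf}
For a policy $f$, draw $\msk\gets\Gen(1^\kappa)$ and $\dk_f\gets\Constrain(\msk,f)$. We require the following.
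\begin{itemize}[leftmargin=*]
\item \emph{Correctness.} For every fixed $x$ with $f(x)=1$, we have $\CEval(\dk_f,x)=\Eval(\msk,x)$ except with negligible probability.
\item \emph{Security.} An efficient adversary receives $\dk_f$ and may query $\Eval(\msk,\cdot)$ at any time. At a moment of its choice it names one challenge $z$ with $f(z)=0$, which it never submits for evaluation. It has negligible advantage in distinguishing $\Eval(\msk,z)$ from a uniform string.
\end{itemize}
\end{definition}

The game printed as~\cite[Definition~14]{HLRT} lists evaluation queries only before the constrained key is issued. The proofs there need them afterwards, to answer generation queries. Proposition~\ref{prop:examples}(b) shows that the theorem needs them too.

\section{Theoretical Proofs}
\label{app:proofs}

Fix a policy $f$. We first prove one lemma about the keys $s_x$, and then read off the four parts of Theorem~\ref{thm:main}.

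A distinguisher receives $\dk_f$ and makes adaptive queries $\Word(x)$. It may finish with a single query $\Test(x,w)$ with $f(x)=0$, and it then outputs a bit. Let $L_x$ be the list of answers given to $\Word(x)$, and define the prediction
\[
\pred(x,w)=\begin{cases}
0&\text{if $L_x$ is empty},\\
1&\text{if $w$ is $2\delta$-close to a word in $L_x$},\\
\bot&\text{otherwise}.
\end{cases}
\]
An attribute $x$ can be served in two ways.
\begin{itemize}[leftmargin=*]
\item \emph{With its key.} $\Word(x)$ returns $\PRC.\Enc(s_x)$. $\Test(x,w)$ returns $\PRC.\Dec(s_x,w)$, except that it returns $\bot$ when $\pred(x,w)=\bot$.
\item \emph{Without its key.} $\Word(x)$ returns a fresh uniform word. $\Test(x,w)$ returns $\pred(x,w)$.
\end{itemize}
In the experiment $\Real$, all attributes are served with their keys. In $\Ideal$, only the authorized ones are.

\begin{lemma}
\label{lem:ideal}
Every efficient distinguisher has negligible advantage between $\Real$ and $\Ideal$.
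\end{lemma}

\begin{proof}
Let the distinguisher make at most $q$ queries. Number the distinct unauthorized attributes in the order in which it first mentions them. In the hybrid $H_j$, the authorized attributes and the first $j$ unauthorized ones are served with their keys, and the rest without. Then $H_q=\Real$ and $H_0=\Ideal$, so it suffices to show that $H_j$ and $H_{j-1}$ are indistinguishable for every $j=j(\kappa)\le q$. They differ only in how they serve the $j$-th unauthorized attribute $z$, if there is one. Starting from $H_j$, we make three changes, each with negligible effect.
\begin{enumerate}[leftmargin=*]
\item \emph{Replace $s_z$ by a fresh PRC key.} CPRF security makes the seed $\Eval(\msk,z)$ uniform: the reduction names $z$ as its challenge when $z$ is first mentioned, and obtains every other key by an evaluation query. PRG security then makes the coins of $\PRC.\Gen$ uniform. The PRG reduction and the reductions below sample $\msk$ themselves.

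\item \emph{Answer $\Test(z,w)$ with $\pred(z,w)$.} This alters the answer in only two cases. In the first, $L_z$ is empty and the decoder accepts. The fresh key has then not been used, so $w$ is independent of it and PRC soundness applies. In the second, $w$ is $2\delta$-close to a word in $L_z$ and the decoder rejects. Then $w$ breaks adaptive robustness; the reduction needs only the encoding oracle, because the test is the last query.

\item \emph{Answer $\Word(z)$ with uniform words.} The fresh key is now used only for encoding, so PRC pseudorandomness applies.
\end{enumerate}
The result is $H_{j-1}$.
\end{proof}

A distinguisher can run the watermarking games through this interface. To run $\Generate$ on $\pi$, it draws a draft, computes its label $x$, and replies with $\Model(\pi;\Word(x))$. In $\Real$ this is exactly $\Generate(\msk,\pi)$. For $\out^*$ with an unauthorized label, abbreviate
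\[
\Test(\out^*)=\Test\bigl(\Cl(\out^*),\RR(\out^*)\bigr).
\]
In $\Real$ this equals $\MD(\msk,\out^*)$ unless the prediction is $\bot$. By Lemma~\ref{lem:ideal}, any event that the distinguisher can recognize has the same probability in $\Real$ and $\Ideal$, up to $\negl(\kappa)$.

\begin{lemma}
Construction~\ref{con} is consistent.
\end{lemma}

\begin{proof}
By CPRF correctness at the fixed point $\Cl(\out)$, the two detectors derive the same key except with negligible probability. They then run the same deterministic computation.
\end{proof}

\begin{lemma}
In the robustness game, $\cA$ wins without escaping with negligible probability.
\end{lemma}

\begin{proof}
Let $B$ be the event that $\out^*$ has an unauthorized label, is $\delta$-close to a reply generated under an unauthorized attribute, and has $\Test(\out^*)\ne1$. A win without an escape implies $B$ in $\Real$. The distinguisher can recognize $B$, so it suffices to bound its probability in $\Ideal$.

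Fix $i$, and fix the run up to and including the $i$-th prompt $\pi$. Let $x$ be the label of the draft. Independently, draw a uniform word $c$ and let $\out\gets\Model(\pi;c)$. If $f(x)=0$, we may take $c$ to be the answer to $\Word(x)$ and $\out$ to be the $i$-th reply.

Let $\cE(m)$ continue the run with $m$ as the $i$-th reply and return the final output of $\cA$. This is an efficient channel, with the fixed history as advice. It needs neither $x$ nor $c$, because only the final test consults the lists. Apply (M1)--(M3) to $\out^*=\cE(\out)$. Except with negligible probability, if $\out^*$ is $\delta$-close to $\out$, then
\[
\Cl(\out^*)=\Cl(\out)=x
\qquad\text{and}\qquad
\dist(\RR(\out^*),c)<2\delta .
\]
If also $f(x)=0$, then $c\in L_x$, and so $\Test(\out^*)=1$. Thus the $i$-th reply witnesses $B$ with negligible probability. This holds even for the worst $i$ and history, since they are advice. A union bound over $i$ finishes the proof.
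\end{proof}

\begin{lemma}
\label{lem:undetectable}
Construction~\ref{con} is undetectable.
\end{lemma}

\begin{proof}
A distinguisher can run either of $\Env$ and $\Env'$, so it suffices to compare them in $\Ideal$. There, a reply generated under an unauthorized attribute is an ordinary sample, independent of the draft.

For each prompt $\pi$, draw independent $a,b\gets\Model(\pi)$. Let $\Env$ use $b$ as its draft and, if the label of $b$ is unauthorized, $a$ as its reply. Let $\Env'$ use $a$ as its first sample and, if it calls $\Generate$, $b$ as the draft. By (M1), $a$ and $b$ have the same label $x$ except with negligible probability. If $f(x)=0$, both oracles return $a$. If $f(x)=1$, both return $\Model(\pi;\Word(x))$, for which we let them share coins. By a union bound over the queries, the two runs coincide except with negligible probability.
\end{proof}

\begin{lemma}
Construction~\ref{con} is sound.
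\end{lemma}

\begin{proof}
No words are requested, so the prediction is $0$. For $\out^*$ with an unauthorized label, $\Test(\out^*)$ therefore equals $\MD(\msk,\out^*)$ in $\Real$ and $0$ in $\Ideal$. Apply Lemma~\ref{lem:ideal}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Necessity of the Hypotheses}
\label{app:needed}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:necessary}
Under the assumptions of Section~\ref{sec:prelim}, if Construction~\ref{con} is adaptively robust with detection, then the classifier is stable.
\end{proposition}

\begin{proof}
Suppose that $\cA$ escapes with non-negligible probability. Let $\cA'$ run $\cA$, answer its prompts as $\Env'$ does using its own $\Generate$ oracle, and copy its output. In $\Ideal$, couple the runs of $\cA$ and $\cA'$ as in Lemma~\ref{lem:undetectable}. Except with negligible probability, $\cA$ sees the same replies in both, and $\cA'$ forwards exactly the prompts whose drafts have authorized labels. In that case $L_x$ stays empty for every unauthorized $x$ in the run of $\cA'$. So an escape by $\cA$ is an escape by $\cA'$ with $\Test(\out^*)=0$. By Lemma~\ref{lem:ideal}, applied to both runs, the latter event has non-negligible probability in $\Real$, where it is a win.
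\end{proof}

The idea of part (a) below, a model that reacts to watermark information in its prompt, comes from an example of Christ and Gunn reported in~\cite[Section~4.1]{CHS}.

\begin{proposition}
\label{prop:examples}
Let $\delta=1/10$. Assume that there are pseudorandom functions and a PRC of length $n_0\ge\kappa$ that is adaptively robust at radius $3\delta$. Then Construction~\ref{con} fails to be adaptively robust
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item for some ingredients that satisfy all of Section~\ref{sec:prelim}; and
\item for some ingredients that satisfy stability and all of Section~\ref{sec:prelim}, except that the CPRF is secure only when evaluation queries precede the constrained key.
\end{enumerate}
\end{proposition}

\begin{proof}
Both examples use the following code. Put $\lambda=\lfloor\delta n_0/4\rfloor$ and $n=n_0+2\lambda$, and let $G_k:\zo\times\zo^\lambda\to\zo^\lambda$ be a pseudorandom function. A \emph{$b$-tag under $k$} is a string $(\rho,G_k(b,\rho))$. A key is a triple $(b,k,s)$, where the bit $b$ is the first coin of key generation, and $k$ and the key $s$ of the given PRC come from the remaining coins. The encoder appends a $b$-tag with uniform $\rho$ to a codeword for $s$. The decoder rejects any word that ends in a $(1-b)$-tag, and otherwise decodes the first $n_0$ bits with $s$. This code is pseudorandom and sound. It is adaptively robust at radius $2\delta$, because $2\delta n\le3\delta n_0$ and because $b$-tags do not help to forge a $(1-b)$-tag.

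Take $\Sigma=\zo\times\cX$, and write $[c,x]$ for the word $((c_1,x),\dots,(c_n,x))$. Let $\RR$ read the first components, and let $\Cl$ return the most frequent second component. On coins $c$, our models output a word of the form $[c,x]$. So they have $n$ bits of entropy, and (M2) and (M3) hold without error.

(a) Let $\cX=\zo$ and $f(x)=x$, with any secure CPRF and PRG. On a prompt $(b,k)$, the model outputs $[c,0]$ if $c$ ends in a $b$-tag under $k$, and $[c,1]$ otherwise. For every prompt the first case has probability $2^{-\lambda}$, so (M1) holds. The adversary computes $s_1=(b,k,s)$ from $\dk_f$ and submits the prompt $(b,k)$. Except with negligible probability, the draft has label $1$, and then the reply has label $0$. Outputting this reply unchanged is an escape, so Proposition~\ref{prop:necessary} applies.

(b) Let $\cX=\zo^\kappa$, and let the only policy be $f\equiv0$, so that stability is vacuous. The model is $\Model(\pi;c)=[c,\pi]$ for $\pi\in\cX$, which satisfies (M1). Use a PRG that copies the first bit of its seed and stretches the rest. The master key consists of a key for a pseudorandom function $F:\cX\to\zo^\ell$ and a uniform point $z\in\cX$. The constrained key is $z$. Let $z'$ be $z$ with its last bit flipped. Evaluation agrees with $F$, except that at $z'$ it returns $F(z)$ with the first bit flipped. Queries made before $z$ is revealed miss both $z$ and $z'$ except with negligible probability. Any single further value is then pseudorandom, so the restricted form of CPRF security holds.

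However, $s_z$ and $s_{z'}$ differ only in the bit $b$. The adversary submits the prompts $z$ and $z'$ and overwrites the tag in the first reply with the tag in the second. This changes at most $2\lambda<\delta n$ symbols and keeps the label $z$, and the decoder for $s_z$ rejects the result. The adversary wins with probability $1$.
\end{proof}

\end{document}
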